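# Nonnegative Spectral Dependency Models Are Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods replace the probabilities of a latent variable model by unconstrained matrices. For sequences this strictly enlarges the class of distributions, and it is undecidable whether a model ever outputs a negative probability. We ask whether the same holds for the dependency model of Dhillon et al. (2012), in which one set of parameters scores every tree topology. It does not. A model of dimension $k$ that is nonnegative and marginalizes correctly on all topologies has a representation with at most $k$ hidden states, and this can be tested with polynomially many arithmetic operations. The representation is stable, with no assumption on singular values. If nonnegativity is known only for up to $b$ dependents on each side of a head, a latent variable model matches the spectral model within $O(\log k/b)$ nats per word on trees with up to $b/3$ dependents per head. This rate is optimal. For every fixed $b$, however, nonnegativity is again undecidable.

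## 1 Introduction

Spectral algorithms learn HMMs without recovering their hidden states (Hsu et al., 2012). They estimate an observable operator model instead, whose matrices may have entries of either sign. Some of these models define proper distributions that no finite HMM generates (Jaeger, 2000). Others output negative values, a problem also met in parsing (Cohen et al., 2013), and no algorithm can recognize which ones do (Denis and Esposito, 2008; Wiewiora, 2008).

Dhillon et al. (2012) carried the spectral approach over to dependency trees. Their parameters apply to every topology, and a head may take any number of dependents through the same two transition matrices. This raises a question that, to our knowledge, has not been asked: *which distributions can these parameters express, beyond those that have hidden states?*

In this paper we show that there are none, provided that words may be emitted along arcs. Under a full-rank condition on bigrams, we recover exactly the generative model of Dhillon et al. We then prove two finite versions, which assume nonnegativity only for bounded valence or only for bounded sentence length. The reason in each case is that extra dependents can be attached to a head without changing the law of the other words. These dependents reveal enough about the head to serve as its hidden state.

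The closest earlier results are de Finetti theorems. Ryll-Nardzewski (1957) showed that an infinite sequence whose law is invariant under taking subsequences is a mixture of i.i.d. sequences. Austin and Panchenko (2014) represent exchangeable arrays on infinitely branching trees of finite depth, using continuous latent variables. Freedman et al. (2007) obtain finitely many states from a rank bound and reflection positivity, for parameters defined on all graphs. Florido-Llinàs et al. (2024) show that certain matrix product states with low rank in every ordering are sums of a few product states. Our exact theorem belongs to this family.

The finite theorems of Diaconis and Freedman (1980) and Berta et al. (2024) concern a single exchangeable sequence. The latter bounds relative entropy by mutual information, and so yields our rate $\log k/b$ for the exchangeable dependents of one head. Neither bounds the number of mixture components by the rank. We obtain one set of $k$ states and one pair of transition rules for all heads and all depths, without assuming exchangeability. We use the conditioning idea of Raghavendra and Tan (2012) and Brandão and Harrow (2017).

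Section 2 defines the models and Section 3 gives the representation theorems. Section 4 proves the lower bound and the undecidability result. The two longer proofs are in the appendix.

## 2 Spectral models for dependency trees

### 2.1 Notation

Words lie in $\{1,\ldots,n\}$. A *forest* $f$ is a finite, possibly empty, sequence of branches. A *branch* $a=(d,x,f)$ consists of a direction $d\in\{L,R\}$, a word $x$, and the forest of that word's dependents. A *tree* is a pair $(x,f)$. Erasing its words leaves its *topology* $\tau$. If a tree $t$ has a marked node, $t[f]$ is obtained by appending $f$ to that node's dependents.

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $H$ is a metric that dominates total variation, and $H^2\le\min(2,\mathrm{KL})$.

### 2.2 Observable and latent representations

A *spectral model of dimension $k$* consists of vectors $c_1,c_\infty,y_1,\ldots,y_n\in\mathbb R^k$, two $k\times k$ matrices $E_L,E_R$, and a linear map $D$ from vectors to $k\times k$ matrices. It scores trees by

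$$
\begin{aligned}
M(a_1\cdots a_j)&=M(a_j)\cdots M(a_1), & M((d,x,f))&=D(E_d^\top r(x,f)),\\
r(x,f)^\top&=c_\infty^\top M(f)D(y_x), & p(x,f)&=r(x,f)^\top c_1 .
\end{aligned}\tag{1}
$$

This is Algorithm 1 of Dhillon et al. (2012), where $y_x=(U^\top U)^{-1}U^\top\delta_x$. That algorithm leaves the order of the dependents open. We count each order as a separate topology and do not assume that the matrices commute. We write $p_\tau$ for $p$ restricted to the labelings of $\tau$.

The model is *consistent* if $\sum_xp(x,\emptyset)=1$ and summing over the word at a non-root leaf gives the score of the tree without that leaf. For example, this holds if

$$\sum_xD(y_x)=I,\qquad D(E_d^\top c_\infty)=I,\qquad c_\infty^\top c_1=1.$$

A consistent model is *valid* if $p\ge0$ on all trees. It is *$b$-valid* if $p\ge0$ whenever each head has at most $b$ dependents on each side.

A *latent model* $q$ has finitely many states. It draws the word and state of the root from a distribution $q_0(x,j)$. Given the state $i$ of a head, each dependent independently draws its word and state from $q_d(x,j\mid i)$. The probability $\chi_i(f)$ of a forest below state $i$ is determined by $\chi_i(\emptyset)=1$ and

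$$
\chi_i(fg)=\chi_i(f)\chi_i(g),\qquad
\chi_i((d,x,f))=\sum_jq_d(x,j\mid i)\chi_j(f).\tag{2}
$$

Trees have probability $q(x,f)=\sum_jq_0(x,j)\chi_j(f)$. The model is *factored* if $q_0(x,j)=\pi_jO_{x,j}$ and $q_d(x,j\mid i)=(T_d)_{j,i}O_{x,j}$. Factored models are the generative models of Dhillon et al.

The dimension enters our proofs through the space

$$W=\{\phi_v:v\in\mathbb R^k\},\qquad \phi_v(f)=c_\infty^\top M(f)v .$$

It has dimension at most $k$. It contains every function $f\mapsto p(t[f])$, and it is closed under the operators

$$(S_a\phi)(f)=\phi(af),\qquad (B_{d,x}\phi)(f)=\phi((d,x,f)).$$

Indeed, $S_a\phi_v=\phi_{M(a)v}$. Both $p(t[f])$ and $\phi_v((d,x,f))$ are linear in the vector $r$ at the node receiving $f$, whose transpose is $c_\infty^\top M(f)M(g)D(y_x)$ for some fixed $g$ and $x$.

## 3 Hidden states from nonnegativity

### 3.1 Exact representation

**Theorem 3.1.** *A spectral model of dimension $k$ is valid if and only if it equals a latent model with at most $k$ states. It then equals a factored model with at most $k(2k+1)$ states. If in addition the bigram matrix $[p(x,(L,x',\emptyset))]_{x,x'}$ has rank $k$, then the matrices $D(y)$ commute and $p$ equals a factored model with $k$ states.*

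*Proof.* Latent models are consistent and nonnegative. Conversely, let $p$ be valid. Apply Theorem 3.4 below, whose proof is independent of this one, with $\epsilon=1/m$ and $m\to\infty$. The parameters of $k$-state latent models form a compact set, so a subsequence converges to a model $q=p$.

To factor $q$, let the *origin* $c$ of a node be either "root" or the pair $(d,i)$ of its direction and its head's state. Write $q_c(x,j)$ for the corresponding distribution. Take the pairs $(c,j)$ as states. A node of origin $c$ enters $(c,j)$ with probability $\sum_xq_c(x,j)$ and emits in proportion to $q_c(\cdot,j)$.

For the last assertion we first reduce $q$. Merge states with equal $\chi_i$, adding their incoming probabilities, and delete unreachable states. This preserves (2). Let $V\subseteq W$ be the smallest space that contains each $p(x,\cdot)$ and is closed under all $S_a$ and $B_{d,x}$. We claim that

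$$\text{the functions }\chi_i\text{ form a basis of }V.\tag{3}$$

Their span contains $V$ by (2). Fix $j$, and for each $i\ne j$ choose a branch $a_i$ with $\chi_i(a_i)\ne\chi_j(a_i)$. The operator $\prod_{i\ne j}(S_{a_i}-\chi_i(a_i))$ kills every $\chi_i$ except $\chi_j$, which it scales by a nonzero number. Hence the $\chi_i$ are independent, and $\sum_iw_i\chi_i\in V$ with $w_j\ne0$ implies $\chi_j\in V$. Induction along a path of states from the root proves (3).

Now suppose the bigram matrix has rank $k$. Then $\dim V=k$, so $\chi_j=\phi_{v_j}$ for a basis $v_1,\ldots,v_k$, and $M(a)v_j=\chi_j(a)v_j$. The vectors $E_L^\top r(x',\emptyset)$ must also span $\mathbb R^k$. Thus every $D(y)$ is a combination of matrices $M(a)$ and is diagonal in this basis. Write $D(y_x)v_j=o_j(x)v_j$.

For each origin $c$, linearity in $r$ gives a vector $u_c=\sum_ju_{c,j}v_j$ such that

$$\sum_jq_c(x,j)\chi_j(f)=r(x,f)^\top u_c=\sum_ju_{c,j}\,o_j(x)\chi_j(f).$$

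Therefore $q_c(x,j)=u_{c,j}o_j(x)$. Since $j$ is reachable, $o_j$ is nonzero and does not change sign. Normalizing it gives the emission distribution of $j$, and the sums $\sum_xq_c(x,j)$ give $\pi$, $T_L$ and $T_R$. □

### 3.2 Testing validity

Theorem 3.1 reduces validity to linear algebra. To treat the root together with the other nodes, put $B_{0,x}\phi=\phi(\emptyset)\,p(x,\cdot)$.

**Algorithm 1** (Testing a spectral dependency model.)

1. Compute $V$ and the unital algebra $\mathcal A$ generated by the operators $S_a$ on $V$. Check that $V\ne0$.
2. Check that $\mathcal A$ is commutative and that the form $\operatorname{tr}(AA')$ is positive definite on it.
3. Find $\omega\in V$ with $(A\omega)(\emptyset)=\operatorname{tr}A$ for all $A\in\mathcal A$.
4. For each $x$ and $d\in\{0,L,R\}$, check that the following form on $\mathcal A\otimes\mathcal A$ is positive semidefinite:
$$(A_1\otimes A_2,\ A_1'\otimes A_2')\mapsto(A_1A_1'B_{d,x}A_2A_2'\omega)(\emptyset).$$
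5. For each $d\in\{0,L,R\}$, check that $\sum_x(B_{d,x}\phi)(\emptyset)=\phi(\emptyset)$ on $V$.

**Theorem 3.2.** *A spectral model is valid if and only if it passes Algorithm 1. The algorithm uses $\mathrm{poly}(k,n)$ arithmetic operations and comparisons.*

*Proof.* Suppose step 2 succeeds. Then $\mathcal A$ has no nonzero nilpotents, so it is a product of copies of $\mathbb R$ and $\mathbb C$. A copy of $\mathbb C$ would contain an $A$ with $\operatorname{tr}A^2<0$. Hence $\mathcal A$ is simultaneously diagonalizable over $\mathbb R$.

A common eigenvector with eigenvalues $\lambda(a)$ satisfies $\phi(a_1\cdots a_j)=\phi(\emptyset)\prod_i\lambda(a_i)$. So $V$ has a basis of distinct multiplicative functions $\chi_i$ with $\chi_i(\emptyset)=1$. The algebra separates them, so it is spanned by the coordinate projections $P_i$. Step 3 therefore gives $\omega=\sum_i\chi_i$.

Let $q_d(x,j\mid i)$ be the coefficient of $\chi_j$ in $B_{d,x}\chi_i$, which for $d=0$ does not depend on $i$. In the basis $P_j\otimes P_i$, the form in step 4 is diagonal with these entries. Steps 4 and 5 thus say that the coefficients are probabilities, in which case (2) shows that $p$ is a latent model. Conversely, a valid model passes every step by (3).

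For the cost, consider the span $F$ of the row vectors $c_\infty^\top M(f)$. It is the closure of $c_\infty^\top$ under the $2n$ bilinear maps $(\alpha,\beta)\mapsto\alpha D(E_d^\top D(y_x)^\top\beta^\top)$, which takes at most $k$ rounds to compute. This gives $W=\mathbb R^k/F^\perp$ and at most $2nk$ operators spanning all the $S_a$. Computing $V$ and $\mathcal A$ takes at most $k$ and $k^2$ further rounds. The rest is Gaussian elimination. □

### 3.3 Bounded valence and bounded length

Our main theorem needs nonnegativity only for bounded valence. Its bounds do not depend on the vocabulary size or on any singular value.

**Theorem 3.3.** *Let $p$ be a $b$-valid model of dimension $k\ge2$, with $b\ge3$. There are latent models $q$ and $q'$, where $q'$ has at most $k$ states, such that*

$$
\text{(a)}\quad \mathrm{KL}(p_\tau\,\|\,q_\tau)\le\frac{15\,m\log k}{b},
\qquad\qquad
\text{(b)}\quad H^2(p_\tau,q'_\tau)\le\frac{C\,m\log^2k}{b}
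$$

*for every $m$ and every topology $\tau$ with $m$ words and at most $b/3$ dependents per head. Here $C$ is an absolute constant.*

The hypothesis still involves arbitrarily deep trees. The next theorem shows that a model far from all $k$-state latent models already has a negative score on a tree of polynomial size.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$, and let $p$ be a consistent model of dimension $k$ that is nonnegative on all trees with at most $(2km/\epsilon)^C$ words. Then some latent model $q$ with at most $k$ states has $\|p_\tau-q_\tau\|_1\le\epsilon$ for every $\tau$ with at most $m$ words.*

Both theorems are proved in the appendix.

## 4 Limits of Bounded Valence

Both results in this section use one construction. Give $\mathbb R\oplus\mathbb R^{k-1}$ the product $(s,z)(s',z')=(ss',sz'+s'z)$, and let $D(y)^\top$ be multiplication by $y$. For a vector $\alpha$ and matrices $G_L,G_R$, put

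$$c_\infty=(1,0),\qquad c_1=(1,\alpha),\qquad E_d^\top(s,z)=(s,G_dz).$$

The model is consistent whenever $\sum_xy_x=(1,0)$. Let $w_v\in\{L,R\}^*$ be the sequence of directions from the root to a node $v$.

### 4.1 Undecidability

**Theorem 4.1.** *For every fixed $b\ge1$, it is undecidable whether a consistent spectral model with rational parameters is $b$-valid.*

*Proof.* Given rational $\alpha,\beta,G_L,G_R$, let $g(d_1\cdots d_l)=\alpha^\top G_{d_1}\cdots G_{d_l}\beta$. Whether $g\ge0$ everywhere is undecidable, since it includes the strict threshold problem for two-letter probabilistic automata (Blondel and Canterini, 2003). We compare a signed sum with an absolute sum, as Kiefer (2018) does for the distance between HMMs.

Take the words $\pm1$ and $y_{\pm1}=\frac12(1,\pm\beta)$. By induction on the tree,

$$p_\tau(x)=2^{-m}\Big(1+\sum_vx_v\,g(w_v)\Big).$$

At most $b^{|w|}$ nodes have $w_v=w$, and complete trees attain these bounds to any depth. So the model is $b$-valid exactly when $\sum_wb^{|w|}|g(w)|\le1$.

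Choose a rational $\lambda>0$ with $\lambda(\|G_L\|+\|G_R\|)<1$, and compute

$$Z=\sum_w\lambda^{|w|}g(w)=\alpha^\top(I-\lambda G_L-\lambda G_R)^{-1}\beta.$$

If $Z\le0$, then $g\ge0$ is equivalent to $g\equiv0$, which linear algebra decides. Otherwise replace $G_d$ by $(\lambda/b)G_d$ and $\alpha$ by $\alpha/Z$. The new model is $b$-valid exactly when $\sum_w\lambda^{|w|}|g(w)|\le Z$, that is, when $g\ge0$. □

### 4.2 Optimality of the rate

**Theorem 4.2.** *There is an absolute $c>0$ with the following property. For $k=2^t\ge2$ and $b\ge12t$, let $\tau$ be a head with $u=\lfloor b/3\rfloor$ left dependents. Some $b$-valid model $p$ of dimension $k$ satisfies $\mathrm{KL}(p_\tau\|q_\tau)\ge c\log k$ and $H^2(p_\tau,q_\tau)\ge c$ for every latent model $q$.*

Since $\tau$ has at most $b$ words, Theorem 3.3(a) is optimal in this range up to a constant. Part (b) has the optimal dependence on $b$.

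*Proof.* For $t=1$ take $\alpha=1/2$, $G_L=G_R=1/(4b)$, $y_1=(0,1)$ and $y_0=(1,-1)$. A labeling with a single 1, at $v$, has score $\frac12(4b)^{-|w_v|}$. Labelings with more 1s have score zero, and the all-zero labeling takes the remainder. The model is $b$-valid because $\sum_{l\ge0}(2b)^l\cdot\frac12(4b)^{-l}=1$. For general $t$ take the $t$-fold tensor power. Its words lie in $\{0,1\}^t$, and its $t$ coordinates are independent.

Reveal the dependents' words one coordinate at a time. Before each step, under $p$, some number $l\ge u/2\ge2$ of dependents have shown only zeros. Let $Z$ count the 1s they show next. Under $p$, we have $Z=1$ with probability $\gamma=l/(8b)\ge1/80$, and never $Z=2$.

If $q$ gives the revealed history probability zero, the relative entropy is infinite. Otherwise the $l$ new bits are conditionally a mixture of i.i.d. bits under $q$. For i.i.d. bits, $\Pr(Z=2)\ge\Pr(Z=1)^2/4$, since $\binom l2\ge l^2/4$. Jensen's inequality extends this to mixtures. The two conditional laws are therefore at total variation distance at least $\min(\gamma/2,\gamma^2/16)$.

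The first coordinate gives the Hellinger bound. Pinsker's inequality and the chain rule over all $t$ coordinates give the other bound. □

## 5 Discussion and Future Work

These results constrain attempts to remove negative probabilities from a spectral dependency parser. Any repair that keeps the form (1) and is valid on all topologies produces a latent model. Restricting valence allows more distributions, but Theorem 3.3 limits how much they can differ from latent ones.

Several questions remain. We assume exact consistency, which a raw estimate need not satisfy. Theorems 3.3 and 3.4 prove that approximations exist, but do not construct them efficiently. Theorem 3.2 counts arithmetic operations and does not bound the size of the numbers. Finally, we do not know the best dependence on $k$ in Theorem 3.3(b).

## 6 Conclusion

Sharing parameters across all topologies closes the gap between observable operator models and latent variable models. Validity forces at most $k$ hidden states and can be tested by linear algebra. With valence bounded by $b$, a gap of order $\log k/b$ nats per word appears, and the test becomes undecidable.

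## 7 Appendix

### 7.1 Proof of Theorem 3.3

We place the model on an infinite tree and read the state of each head from its first few dependents.

**The infinite tree.** Let every node of $\mathbb T$ have $2b$ children, with directions $L,R,L,R,\ldots$. By $b$-validity and Kolmogorov's extension theorem, there are random words $X_v$ on $\mathbb T$ whose law on each finite rooted subtree is $p$. The *block* $Y_i^v$ consists of the words on the $i$th pair of children of $v$ and on all their descendants. Blocks take values in a compact metrizable space $\mathcal Y$.

A *cylinder* of $\mathcal Y^j$ prescribes the words on a finite set of nodes that is closed under taking parents within the blocks. Read in order, it spells a forest. Let $\mathcal P_j$ be the set of probability measures $\mu$ on $\mathcal Y^j$ for which some $\phi\in W$ satisfies $\mu(\Gamma)=\phi(f)$ whenever a cylinder $\Gamma$ spells $f$. This is a compact convex set in a space of dimension at most $k$.

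**Lemma 7.1.** *Let $1\le j\le b$.*

1. *Under $\mu\in\mathcal P_j$, all subsequences of $i$ blocks have the same law, which lies in $\mathcal P_i$.*
2. *Under $\mu\in\mathcal P_j$, the law of the last $j-i$ blocks given the first $i$ lies almost surely in $\mathcal P_{j-i}$. On $\mathbb T$, the law of $(Y_1^v,\ldots,Y_b^v)$ given all other words lies almost surely in $\mathcal P_b$.*
3. *There are at most $k$ elements of $\mathcal P_j$ such that every $\mu\in\mathcal P_j$ is a combination of them with coefficients in $[-1,1]$. Their average $\nu_j$ satisfies $\mu\le k\nu_j$.*

*Proof.* Part 1 holds because moving a cylinder to another subsequence does not change its forest.

For part 2, first condition on finitely many words, on a set closed under taking parents (and containing $v$, in the second case). The conditional law is given by $\phi(g\,\cdot)/\phi(g)$ or by $p(t[\cdot])/p(t)$, and both lie in $W$. Now let the finite set grow to the whole conditioning set. The probabilities of the countably many cylinders converge almost surely by martingale convergence, and a finite-dimensional space of functions is closed under pointwise limits.

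For part 3, choose elements of $\mathcal P_j$ that form a basis of its span with maximal absolute determinant, and apply Cramer's rule. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). □

**One predictor for all contexts.** Fix $1\le s\le b/3$ and put $\eta=(\log k)/s$. For $0\le l<s$, let $\theta_l(y_1,\ldots,y_l)\in\mathcal P_1$ be the law of the next block under $\nu_s$, given the first $l$. Following Yang and Barron (1999), average these predictions:

$$\theta(y_1,\ldots,y_s)=\frac1s\sum_{l<s}\theta_l(y_1,\ldots,y_l).$$

For $(Y_1,\ldots,Y_b)\sim\mu\in\mathcal P_b$, let $\mu_j$ be the law of $Y_{j+1}$ given $Y_1,\ldots,Y_j$.

**Lemma 7.2.** *For every $\mu\in\mathcal P_b$ and $s\le j\le b-s$,*

$$\mathbb E\,\mathrm{KL}(\mu_j\,\|\,\theta(Y_1,\ldots,Y_s))\le2\eta,\tag{4}$$

$$\mathbb E\,H^2(\mu_j,\theta(Y_{j+1},\ldots,Y_{j+s}))\le4\eta.\tag{5}$$

*Proof.* For $0\le i\le b-s$, the law of the next $s$ blocks given $Y_{\le i}$ is at most $k\nu_s$. Its relative entropy from $\nu_s$ is thus at most $\log k$. The chain rule gives

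$$\sum_{l<s}\mathbb E\,\mathrm{KL}(\mu_{i+l}\,\|\,\theta_l(Y_{i+1},\ldots,Y_{i+l}))\le\log k.\tag{6}$$

The same domination bounds the mutual information between an initial segment and the later blocks by $\log k$.

By Lemma 7.1(1), $\mu_i$ is also the law of $Y_b$ given $Y_{\le i}$, for $i<b$. Hence $I_i=I(Y_{\le i};Y_{i+1})$ is finite and nondecreasing. For $i\le i'<b$ and any law $\sigma$ determined by $Y_{\le i}$, splitting the log likelihood ratio at $Y_b$ gives

$$\mathbb E\,\mathrm{KL}(\mu_{i'}\|\sigma)=I_{i'}-I_i+\mathbb E\,\mathrm{KL}(\mu_i\|\sigma).\tag{7}$$

The chain rule and Lemma 7.1(1) also give

$$\sum_{l<s}(I_{j+l}-I_l)=I(Y_{\le j};Y_{j+1},\ldots,Y_{j+s})\le\log k.$$

Since $I_l\le I_j\le I_{j+l}$, each of $\sum_{l<s}(I_j-I_l)$ and $\sum_{l<s}(I_{j+l}-I_j)$ is at most $\log k$.

For (4), apply (7) with $(i,i')=(l,j)$ and $\sigma=\theta_l(Y_1,\ldots,Y_l)$. Average over $l$, and use convexity and (6) with $i=0$.

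For (5), convexity and the triangle inequality through $\mu_{j+l}$ bound the left side by

$$\frac2s\sum_{l<s}\Big(I_{j+l}-I_j+\mathbb E\,\mathrm{KL}(\mu_{j+l}\,\|\,\theta_l(Y_{j+1},\ldots,Y_{j+l}))\Big)\le4\eta.\qquad\square$$

**Reduction to $k$ states.** Put $J=\lceil32\log(4k)\rceil$ and suppose $2Js\le b$. For $\xi\in\mathcal P_{2Js}$, let $\xi_0$ be the law of one block, and define $\rho(\xi)>0$ by

$$\rho(\xi)^2=\eta+8\,\mathbb E_\xi H^2(\xi_0,\theta(Y_1,\ldots,Y_s)).$$

**Lemma 7.3.** *There are laws $\sigma_1,\ldots,\sigma_k$ on $\mathcal Y$ such that $\min_iH(\xi_0,\sigma_i)\le3\rho(\xi)$ for every $\xi\in\mathcal P_{2Js}$.*

*Proof.* Associate with $\xi$ the closed Hellinger ball of radius $\rho(\xi)$ about $\xi_0$. We first show that at most $k$ such balls can be pairwise disjoint.

Split the blocks into $2J$ consecutive windows of length $s$. Let $Z_i$ indicate that $\theta$, applied to window $i$, lies in the ball. Markov's inequality gives $\mathbb EZ_i\ge7/8$. By Lemma 7.1(1), $\mathbb E\prod_{i\in A}Z_i$ depends only on $|A|$. By inclusion and exclusion, the bits $Z_i$ are therefore exchangeable.

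Let $Z'$ and $Z''$ be the means of the first and last $J$ bits. Markov's inequality gives $\Pr(Z'\ge3/4)\ge1/2$. Given the total, the first half is a sample without replacement, so Hoeffding's (1963) inequality gives $\Pr(Z'-Z''\ge1/4)\le e^{-J/32}$. Consequently

$$\Pr(Z''>1/2\mid Z'\ge3/4)\ge1-\frac1{2k}>\frac k{k+1}.$$

The law of the second half given $Z'\ge3/4$ lies in $\mathcal P_{Js}$, by Lemma 7.1(2) and convexity. So under the fixed measure $\nu_{Js}$, a strict majority of the $J$ windows falls in the ball with probability greater than $1/(k+1)$. Disjoint balls give disjoint majority events, which proves the claim.

Now choose balls greedily. At each step, among the balls disjoint from those already chosen, take one whose radius is at most twice the infimum. The infimum is at least $\sqrt\eta>0$, and the process stops after at most $k$ steps. The ball of any $\xi$ meets a chosen ball, and the first one it meets has radius at most $2\rho(\xi)$. Take the chosen centers as the $\sigma_i$, with repetitions if needed. □

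**Defining the states.** Let $u=\lfloor b/3\rfloor\ge b/5$. In each part of the theorem we construct a measurable function $\ell$ on $\mathcal Y^s$ with finitely many values, and laws $\sigma_i$ on $\mathcal Y$, such that

$$\mathbb E\,\Delta(\mu_j,\sigma_{\ell(Y_1,\ldots,Y_s)})\le\gamma\qquad\text{for all }\mu\in\mathcal P_b,\ \ s\le j<s+u.\tag{8}$$

For (a), take $s=u$ and $\Delta=\mathrm{KL}$. Expand $\theta$ in the spanner of $\mathcal P_1$, round each coefficient up to a multiple of $\eta/k$, and normalize. This gives one of finitely many laws $\sigma_\ell$, with $\theta\le(1+\eta)\sigma_\ell$. By (4), we may take $\gamma=3\eta\le15(\log k)/b$.

For (b), we may assume $u\ge2J$, since otherwise the stated bound exceeds 2 for large $C$. Take $s=\lfloor u/(2J)\rfloor$ and $\Delta=H^2$. Let $\sigma_\ell$ be the center from Lemma 7.3 nearest to $\theta=\theta(Y_1,\ldots,Y_s)$. Then

$$H(\mu_j,\sigma_\ell)\le2H(\mu_j,\theta)+\min_iH(\mu_j,\sigma_i).$$

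Since $j+2Js\le b$, Lemma 7.3 applies to the law of the next $2Js$ blocks given $Y_{\le j}$. With (5) it gives $\mathbb E\min_iH^2(\mu_j,\sigma_i)\le9(\eta+32\eta)$. Together with (4), this proves (8) with $\gamma=610\eta=O((\log^2k)/b)$.

In either case, give each node $v$ of $\mathbb T$ the state $h_v=\ell(Y_1^v,\ldots,Y_s^v)$. A block determines the word and state of each of its two top nodes. Define $q_d(\cdot,\cdot\mid i)$ as the law of this pair for the top node in direction $d$, when the block has law $\sigma_i$. Let $q_0$ be the law of the word and state at the root of $\mathbb T$.

**Comparing the models.** Embed $\tau$ in $\mathbb T$ by sending the $i$th dependent of each head to the child with the same direction in block $s+i$. The embedded words have law $p_\tau$. Reveal the pairs $(X_w,h_w)$ in depth-first preorder.

Suppose $w$ is a child of $v$ in block $j+1$. Every earlier pair is determined by the words outside blocks $j+1,\ldots,b$ of $v$. This includes the states of $v$ and its ancestors, because these use only their first $s$ blocks, which the embedding avoids. Given those words, block $j+1$ has law $\mu_j$, where $\mu\in\mathcal P_b$ is the conditional law in Lemma 7.1(2).

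By (8), data processing and convexity, the expected divergence $\Delta$ between the law of $(X_w,h_w)$ given the earlier pairs and $q_d(\cdot,\cdot\mid h_v)$ is at most $\gamma$. At the root it is zero. Summing by the chain rule and then forgetting the states proves (a). For (b), use the following chain rule instead. It is due, with a better constant, to Jayram (2009).

**Lemma 7.4.** *If laws $P,Q$ on a finite product of finite sets have successive conditionals $P_i,Q_i$, $i\le m$, then $H^2(P,Q)\le10\,\mathbb E_P\sum_iH^2(P_i,Q_i)$.*

*Proof.* Put $\Sigma=\frac12\mathbb E_P\sum_iH^2(P_i,Q_i)$. Under $P$, let $\Lambda_i$ be the square root of the likelihood ratio $Q/P$ of the first $i$ coordinates. Its conditional expected decrease at step $i$ is $\frac12\Lambda_{i-1}H^2(P_i,Q_i)$.

Let $\Lambda_*$ be its value on first exceeding 2, or $\Lambda_m$ if it never does. Then $\mathbb E\Lambda_*\ge1-2\Sigma$. Since $\Lambda_i^2$ is a supermartingale, $\mathbb E\Lambda_*^2\le1$, and so $\mathbb E(\Lambda_*-1)^2\le4\Sigma$. Using $z\le2(z-1)^2$ for $z\ge2$,

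$$1-\tfrac12H^2(P,Q)=\mathbb E\Lambda_m\ge\mathbb E\Lambda_*-\mathbb E[\Lambda_*;\Lambda_*>2]\ge1-10\Sigma.\qquad\square$$

### 7.2 Proof of Theorem 3.4

Set

$$\rho=\frac\epsilon{4m^2},\qquad N=\left\lceil\frac{8\log(8k)}{\rho^2}\right\rceil,\qquad\delta=\frac1{4kN},\qquad K=\left\lceil\frac k{\delta^3}\right\rceil.$$

We use nonnegativity only on trees with at most $(k+1)(Km+1)+(kN+1)m$ words, which is polynomial in $km/\epsilon$.

A *probe* is an unlabeled branch with at most $m$ nodes, and a *test* is a sequence of at most $kN$ probes. Let $\|\phi\|$ be the largest $\ell_1$ norm of $\phi$ on the labelings of a test. This is a seminorm on $W$.

A *context* of size $z$ is a function $\phi(f)=p(t[f])/p(t)$, where $t$ has $z$ words and $p(t)>0$. Every context below has size at most $(k+1)(Km+1)$, so it gives a distribution on each test. For a labeled probe $a$ with $\phi(a)>0$, the function $\phi_a=S_a\phi/\phi(a)$ is again a context. If $\phi(a)=0$, then $S_a\phi$ vanishes on tests, by consistency and nonnegativity. Summing over the labelings of a probe therefore gives $\sum_a\phi(a)\phi_a=\phi$ on tests.

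Call $\phi$ *pure* if $\sum_a\phi(a)\|\phi_a-\phi\|^2\le\delta^2$ for every probe. On a test of $j$ probes, a pure context is within $j\delta$ in $\ell_1$ of the product of its marginals. To see this, split off the first probe at a cost of at most $\delta$, and repeat.

**Purification.** Start from a context $\phi$. While it is impure, choose a violating probe, draw its labeling $a$ from $\phi$, and move to $\phi_a$. Stop after at most $K$ steps.

Modulo the kernel of the seminorm, this process is a martingale in the unit ball of a space of dimension at most $k$. John's (1948) theorem gives a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt k\,\|\cdot\|$. Orthogonality of martingale increments then bounds the expected number of steps by $k/\delta^2$. The outcome is thus impure with probability at most $\delta$, and its mean agrees with the starting context on tests.

**Few pure contexts are far apart.** Call two contexts *far* if their $\ell_1$ distance on some probe exceeds $\rho$. Suppose $\phi_0,\ldots,\phi_k$ are pure and pairwise far.

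For each pair, some event on a probe has probabilities that differ by more than $\rho/2$. Repeat that probe $N$ times, and compare the frequency of the event with the midpoint of the two probabilities. By purity and Hoeffding's inequality, this comparison errs under either context with probability at most

$$e^{-N\rho^2/8}+N\delta/2\le\frac1{4k}.$$

Concatenate the $k$ comparisons involving $i$, and let $\Gamma_i$ be the event that $i$ wins them all. By consistency and a union bound, $\phi_i(\Gamma_i)\ge3/4$, while $\phi_j(\Gamma_i)\le1/(4k)$ for $j\ne i$. The matrix $[\phi_j(\Gamma_i)]$ is strictly diagonally dominant, so it has rank $k+1$. This contradicts $\dim W\le k$.

**The model.** We build a list of pure contexts, which serve as states. In the root experiment, draw $x$ with probability $p(x,\emptyset)$ and purify $p(x,\cdot)/p(x,\emptyset)$. In the experiment for a listed $\phi_i$ and a direction $d$, draw $x$ with probability $\phi_i((d,x,\emptyset))$ and purify the normalized function $B_{d,x}\phi_i$.

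Whenever an experiment has a possible pure outcome that is far from all listed contexts, add that outcome to the list. Each experiment increases size by at most $Km+1$. The list therefore stops growing with at most $k$ entries, and all outcomes stay within the size bound.

Assign each pure outcome to a listed context that is not far from it, and assign impure outcomes arbitrarily. The laws of the word and the assigned index in these experiments define $q_0$ and $q_d(\cdot,\cdot\mid i)$.

We show by induction that $\phi_i$ and $\chi_i$ are within $4m\rho z$ on every probe with $z$ nodes. Below the top node of the probe is a test of at most $m$ probes, with $z-1$ nodes in all. Consider a pure outcome $\psi$ assigned to $j$. On this test:

- $\psi$ is within $m\delta$ of the product of its marginals;
- that product is within $m\rho$ of the product of the marginals of $\phi_j$;
- the latter is within $4m\rho(z-1)$ of $\chi_j$, by induction.

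Impure outcomes contribute at most $2\delta$ to the average error. Since $\delta\le\rho$, the total is at most $4m\rho z$. The same computation for the root experiment gives $\|p_\tau-q_\tau\|_1\le4m^2\rho=\epsilon$. □
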